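\documentclass[twocolumn]{autart}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newcommand{\eqn}[1]{Eqn.~(\ref{#1})}
\newcommand{\eqns}[1]{Eqns.~(\ref{#1})}
\newcommand{\eqnref}[1]{(\ref{#1})}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}
\begin{frontmatter}
\title{A Short Stability Proof for Regularised Exponential Forgetting in Recursive Least-Squares Parameter Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short, self-contained proof of the stability theorem for the exponential forgetting algorithm of Shin and Lee: for constant parameters, noise-free outputs and bounded data, the estimation error is uniformly stable, and under persistent excitation it is uniformly exponentially stable. The error multiplied by the information matrix is propagated by the forgetting matrix, so it suffices to bound the norm of that symmetric matrix. No quadratic Lyapunov function or matrix inversion lemma is needed, and the convergence rate is explicit. A few further lines remove the tuning condition of the original theorem. For unbounded data both conclusions hold without uniformity in the initial time, and an example shows that uniformity can then fail.
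\end{abstract}

\end{frontmatter}

\section{Introduction}
Recursive least-squares (RLS) estimators follow changing parameters by discounting old data. With classical exponential forgetting (EF), the estimation error converges exponentially under persistent excitation (PE) \cite{Johnstone1982}. When excitation is lost, however, the covariance matrix can grow without bound. This estimator windup has motivated many modifications of EF, such as those in \cite{Kreisselmeier1990,Parkum1992}.

Shin and Lee \cite{Shin2020} prevent windup by adding a fixed multiple $\delta I$ of the identity to the information matrix at every step. Their main result, Theorem~6 of \cite{Shin2020}, concerns constant parameters and noise-free outputs. Under a tuning condition on $\delta$, it asserts exponential stability of the error with PE and uniform stability without it. Its proof also assumes bounded data. The algorithm is a special case of the exponential resetting of Lai and Bernstein \cite{Lai2023}, and the stability result also follows from their theory of generalised forgetting \cite{Lai2024}, which extends that of Parkum {\it et al.} \cite{Parkum1992}. The proofs in \cite{Shin2020} and \cite{Lai2024} both use Lyapunov methods.

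For classical EF there is a more direct route. The product of the information matrix and the error is simply multiplied by the forgetting factor at each step. This identity is well known: see Slotine and Li \cite{Slotine1991} for continuous time, and Ortega {\it et al.} \cite{Ortega2022} for both time domains. Goel {\it et al.} \cite[Theorem~7]{Goel2020} use it to prove exponential stability of classical EF without a Lyapunov function, and theirs is the closest earlier argument to the one below. The corresponding factorisation of the error dynamics for matrix forgetting also appears in \cite[proof of Theorem~3]{Lai2024}, where it serves to invert the transition matrix.

This paper shows that the direct route proves the whole theorem of Shin and Lee. The added observation is that their forgetting matrix is symmetric. Its Euclidean norm is therefore an explicit function of the smallest eigenvalue of the information matrix, and multiplying these norms gives both stability statements at once. The complete proof consists of Lemma~\ref{lm:bound} and Theorem~\ref{thm:main}, and uses no result from the estimation literature.

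Two complements are given, neither of which is needed for that proof. First, the conclusions hold for every $\delta>0$ and every positive definite initial information matrix. Second, bounded data are needed only to make the estimates uniform in the initial time, and for that purpose the assumption cannot be omitted.

Section~\ref{sec:preliminaries} fixes the setting and Section~\ref{sec:existing} reviews the existing proofs. Section~\ref{sec:new} contains the new proof and the removal of the tuning condition. Section~\ref{sec:example} gives the example with unbounded data, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:preliminaries}

Let $y(t)=\phi^T(t)\theta$, where $\phi(t)\in\mathbb{R}^m$ is the observed data and $\theta\in\mathbb{R}^m$ is constant. Fix $\mu\in(0,1)$, $\delta>0$ and a symmetric positive definite matrix $R(0)$. For $t\geq1$, the algorithm of \cite{Shin2020} is:
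\begin{align}
\hat{\theta}(t)&=\hat{\theta}(t-1)\nonumber\\
&\quad+P(t)\phi(t)[y(t)-\phi^T(t)\hat{\theta}(t-1)],\\
R(t)&=F(t)R(t-1)+\phi(t)\phi^T(t),\label{eq:R}\\
F(t)&=\mu I+\delta P(t-1).\label{eq:F}
\end{align}
Here $R(t)$ is the information matrix, $P(t)=R^{-1}(t)$ the covariance matrix and $F(t)$ the forgetting matrix. Written out, \eqn{eq:R} reads:
\begin{equation}
\label{eq:Rlin}
R(t)=\mu R(t-1)+\delta I+\phi(t)\phi^T(t),
\end{equation}
so every $R(t)$ is symmetric positive definite. The error $\tilde{\theta}(t)=\hat{\theta}(t)-\theta$ obeys the linear equation:
\begin{equation}
\label{eq:err}
\tilde{\theta}(t)=\left[I-P(t)\phi(t)\phi^T(t)\right]\tilde{\theta}(t-1).
\end{equation}

Throughout, $\|\cdot\|$ is the Euclidean norm or its induced matrix norm, and symmetric matrices are compared in the positive semi-definite order. We write:
\begin{equation}
a=\frac{\delta}{1-\mu},\qquad \lambda(t)=\lambda_{min}(R(t)).
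\end{equation}
The data are called bounded if, for some constant $c$, $\phi^T(t)\phi(t)\leq c$ for all $t$.

\begin{definition}[PE]
The PE condition holds if, for some integer $s\geq1$ and some $\gamma>0$,
\begin{equation}
\sum_{i=0}^{s-1}\phi(t-i)\phi^T(t-i)\geq\gamma I,\qquad\forall t>s.
\end{equation}
\end{definition}

Under the PE condition we set:
\begin{equation}
\label{eq:rho}
g=\mu^{s-1}\gamma,\qquad \rho=\mu+\frac{\delta}{a+g}.
\end{equation}
Since $\mu+\delta/a=1$, we have $0<\rho<1$.

\begin{definition}[Stability]
The equilibrium $\tilde{\theta}(t)\equiv0$ is stable if there are constants $C(\tau)$ such that all solutions of \eqn{eq:err} satisfy
\begin{equation}
\|\tilde{\theta}(t)\|\leq C(\tau)\,\sigma^{t-\tau}\|\tilde{\theta}(\tau)\|,\qquad\forall t\geq\tau\geq0,
\end{equation}
with $\sigma=1$. It is exponentially stable if this holds with some $\sigma\in(0,1)$. Either property is uniform if $C(\tau)$ can be chosen independently of $\tau$.
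\end{definition}

Because \eqn{eq:err} is linear, these are the usual Lyapunov notions, and they are global.

\section{Review of Existing Proofs}
\label{sec:existing}
This section serves only for comparison. Statement numbers in \cite{Goel2020,Lai2024,Shin2020} refer to the arXiv versions.

\subsection{Information Matrix Boundedness}
The tuning condition of \cite[Theorem~6]{Shin2020} is:
\begin{equation}
\label{eq:SL}
\delta\leq(1-\mu)\Big(\lambda(t)-\frac{\sum_{i=1}^{t}\mu^i\phi^T(t)\phi(t)}{1-\mu^t}\Big)
\end{equation}
for $0\leq t<s$. At $t=0$, with the fraction containing the empty sum read as zero, it says $R(0)\geq aI$. The proof in \cite{Shin2020} uses this inequality through its Corollary~1. It is the only part of \eqn{eq:SL} assumed in Theorem~\ref{thm:main} below, and Theorem~\ref{thm:all} assumes no part of it.

Three bounds on $R(t)$ are derived separately in \cite{Shin2020}: a lower bound with PE (Theorem~4), a lower bound without PE (Corollary~1), and an upper bound (Theorem~5). The assumption of bounded data enters the stability theorem through the last of these.

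\begin{remark}
The first bound is too strong as stated. For $m=s=1$ it claims $R(t)\geq a+\phi^2(t)/(1-\mu)$. Take $\mu=\delta=1/2$, $R(0)=3$, $\phi(2)=2$ and $\phi(t)=1$ otherwise. Then $R(2)=6$, whereas the claimed lower bound is $9$. The weaker bound in Lemma~\ref{lm:bound} is enough for stability.
\end{remark}

\subsection{Stability Characteristics}
The proof in \cite{Shin2020} expands $V(t)=\frac12\tilde{\theta}^T(t)R(t)\tilde{\theta}(t)$ along \eqn{eq:err}. The matrix inversion lemma gives $\phi^T(t)P(t)\phi(t)<1$, which allows one term to be discarded and leaves:
\begin{equation}
\label{eq:V}
V(t)\leq\tfrac12\tilde{\theta}^T(t-1)F(t)R(t-1)\tilde{\theta}(t-1).
\end{equation}
Lyapunov's stability theorem is then applied. Under PE the argument ends at $V(t)<V(t-1)$. Exponential decay needs in addition a contraction factor bounded away from one, which Lemma~\ref{lm:bound} would supply.

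The other route is to check the four hypotheses of \cite[Theorem~2]{Lai2024}, with the help of Section~V-E of that paper. That theorem covers many more algorithms than are considered here, and its Lyapunov proof occupies two appendices.

\section{New Stability Proof}
\label{sec:new}

\subsection{Information Matrix Boundedness}
All the required bounds are read from one formula. The use of the most recent PE window is standard for classical EF \cite{Johnstone1982}.

\begin{lemma}[Boundedness of $R(t)$]
\label{lm:bound}
Suppose $R(0)\geq aI$. Then $\lambda(t)\geq a$ for all $t$. Under the PE condition, $\lambda(t)\geq a+g$ for $t>s$. For bounded data, $\|R(t)\|\leq\|R(0)\|+c/(1-\mu)$ for all $t$.
\end{lemma}
\begin{pf}
Subtracting $aI=\mu aI+\delta I$ from \eqn{eq:Rlin} and iterating gives:
\begin{equation}
\label{eq:sum}
\begin{aligned}
R(t)-aI&=\mu^t\,[R(0)-aI]\\
&\quad+\sum_{i=0}^{t-1}\mu^i\phi(t-i)\phi^T(t-i).
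\end{aligned}
\end{equation}
Every term on the right is positive semi-definite. Under PE and for $t>s$, the terms with $i<s$ add up to at least $\mu^{s-1}\gamma I=gI$. For bounded data, the right-hand side is at most $R(0)-aI+\frac{c}{1-\mu}I$.
\end{pf}

\subsection{Stability Characteristics}
The following statement contains Theorem~6 of \cite{Shin2020}.

\begin{theorem}[Stability]
\label{thm:main}
Suppose $R(0)\geq aI$. Then, for all $t\geq\tau\geq0$,
\begin{equation}
\label{eq:stab}
\|\tilde{\theta}(t)\|\leq\frac{\|R(\tau)\|}{a}\,\|\tilde{\theta}(\tau)\|,
\end{equation}
and under the PE condition,
\begin{equation}
\label{eq:exp}
\|\tilde{\theta}(t)\|\leq\frac{\|R(\tau)\|}{a}\,\rho^{\,t-\tau-s-1}\,\|\tilde{\theta}(\tau)\|.
\end{equation}
Thus $\tilde{\theta}(t)\equiv0$ is stable, and it is exponentially stable under PE. For bounded data, both properties are uniform.
\end{theorem}
\begin{pf}
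Let $z(t)=R(t)\tilde{\theta}(t)$. Multiplying \eqn{eq:err} by $R(t)$ and using \eqn{eq:R} yields:
\begin{equation}
\label{eq:z}
\begin{aligned}
z(t)&=\left[R(t)-\phi(t)\phi^T(t)\right]\tilde{\theta}(t-1)\\
&=F(t)z(t-1).
\end{aligned}
\end{equation}
By \eqn{eq:F}, $F(t)$ is symmetric positive definite, so its norm is its largest eigenvalue:
\begin{equation}
\label{eq:norm}
\|F(t)\|=\mu+\frac{\delta}{\lambda(t-1)}.
\end{equation}
Since $\lambda(t)\geq a$ gives $\|\tilde{\theta}(t)\|\leq\|z(t)\|/a$, we obtain:
\begin{equation}
\label{eq:prod}
\|\tilde{\theta}(t)\|\leq\frac{\|R(\tau)\|}{a}\,\|\tilde{\theta}(\tau)\|\prod_{k=\tau}^{t-1}\Big(\mu+\frac{\delta}{\lambda(k)}\Big).
\end{equation}
By Lemma~\ref{lm:bound}, every factor of the product is at most $\mu+\delta/a=1$, which proves \eqn{eq:stab}. Under PE, the factors with $k>s$ are at most $\rho$, and there are at most $s+1$ others, which proves \eqn{eq:exp}. For bounded data, the lemma bounds $\|R(\tau)\|$ independently of $\tau$.
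\end{pf}

\begin{remark}
The argument also improves the rate given by \eqn{eq:V}. Suppose $\lambda(t)\geq\ell>a$ from some time on, and let $\sigma=\mu+\delta/\ell$. \eqn{eq:V} contracts the quadratic quantity $V(t)$ by $\sigma$, and so gives $\|\tilde{\theta}(t)\|=O(\sigma^{t/2})$. \eqn{eq:prod} gives $O(\sigma^t)$, with a possibly larger constant. No better rate follows from $\ell$ alone: for $m=1$, $R(0)=\ell$ and $\phi^2(t)\equiv(1-\mu)(\ell-a)$, we have $R(t)\equiv\ell$ and $\tilde{\theta}(t)=\sigma^t\tilde{\theta}(0)$.
\end{remark}

The proof of the original theorem is now complete. If $R(0)\geq aI$ fails, the norms in \eqn{eq:norm} may exceed one, but they are bounded by ratios that telescope.

\begin{theorem}[Stability for every $\delta$]
\label{thm:all}
Let $\delta>0$ and $R(0)>0$ be arbitrary, and put $r_0=\min\{a,\lambda(0)\}$. Then all conclusions of Theorem~\ref{thm:main} hold, with the same $\rho$ and with $\|R(\tau)\|/r_0$ in place of $\|R(\tau)\|/a$.
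\end{theorem}
\begin{pf}
\eqns{eq:sum}, \eqnref{eq:z} and \eqnref{eq:norm} do not depend on the assumption $R(0)\geq aI$. Let $r(t)=a-\mu^t(a-r_0)$, so that $r_0\leq r(t)\leq a$ and $r(t)=\mu r(t-1)+\delta$. \eqn{eq:sum} gives $\lambda(t)\geq r(t)$, and hence:
\begin{equation}
r(t-1)\|F(t)\|\leq\mu r(t-1)+\delta=r(t).
\end{equation}
Under PE and for $t>s+1$, it gives $\lambda(t-1)\geq r(t-1)+g$. Since $\delta g/(a+g)=(1-\rho)a$, we then have:
\begin{equation}
\begin{aligned}
r(t-1)\|F(t)\|&\leq r(t)-\frac{\delta g}{r(t-1)+g}\\
&\leq r(t)-(1-\rho)a\leq\rho\,r(t).
\end{aligned}
\end{equation}
By \eqn{eq:z}, $w(t)=\|z(t)\|/r(t)$ is therefore non-increasing, and under PE it satisfies $w(t)\leq\rho\,w(t-1)$ for $t>s+1$. Both estimates now follow from:
\begin{equation}
\|\tilde{\theta}(t)\|\leq w(t),\qquad w(\tau)\leq\frac{\|R(\tau)\|}{r_0}\|\tilde{\theta}(\tau)\|.
\end{equation}
For bounded data, \eqn{eq:sum} gives $\|R(\tau)\|\leq\max\{a,\|R(0)\|\}+c/(1-\mu)$, so the estimates are uniform.
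\end{pf}

\begin{remark}
For this algorithm, hypothesis A1 of \cite{Lai2024} requires $R(t)\geq aI$ from some time on. \eqn{eq:sum} shows that this is automatic under PE. Without PE it can fail at all times, for instance when $R(0)<aI$ and some direction is never excited. Theorem~\ref{thm:all} covers that case too.
\end{remark}

Table~\ref{tab:summary} collects the conclusions.

\begin{table}[t]
\renewcommand*{\arraystretch}{1.3}
\centering
\caption{Stability Guaranteed for All $\delta>0$ and $R(0)>0$}
\begin{tabular}{lll}
\hline
Data & Without PE & With PE\\
\hline
Bounded & Uniform & Uniform exponential\\
Arbitrary & Stability & Exponential\\
\hline
\end{tabular}
\label{tab:summary}
\end{table}

\section{Example with Unbounded Data}
\label{sec:example}
Boundedness of the data is used in the proof of \cite[Theorem~6]{Shin2020} but is not repeated in its statement. This section shows that uniform stability is false without it, so assuming it for the uniform conclusions above does not weaken that theorem.

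\begin{proposition}
Let $m=2$ and $R(0)=aI$. There are unbounded data sequences, both with and without PE, that satisfy \eqn{eq:SL} and for which $\tilde{\theta}(t)\equiv0$ is not uniformly stable.
\end{proposition}
\begin{pf}
Let $e_1,e_2$ be the standard basis, and suppose the data have been chosen up to time $t-2$. Set $\phi(t-1)=Ne_1$. Let $q_1\geq q_2$ be the eigenvalues of $Q=\mu R(t-1)+\delta I$, with orthonormal eigenvectors $u_1,u_2$. Then $q_1\geq\mu N^2$ and $q_2\leq e_2^TQe_2$, and the latter bound does not depend on $N$. Hence $q_1/q_2\to\infty$ as $N\to\infty$.

Next, set:
\begin{equation}
\phi(t)=\sqrt{q_1}\,u_1+\sqrt{q_2}\,u_2,\quad x=\frac{u_1}{\sqrt{q_1}}+\frac{u_2}{\sqrt{q_2}}.
\end{equation}
Since $Qx=\phi(t)$ and $\phi^T(t)x=2$, we have $R(t)x=3\phi(t)$. Thus $P(t)\phi(t)=x/3$, and:
\begin{equation}
u_2^T\left[I-P(t)\phi(t)\phi^T(t)\right]u_1=-\frac13\sqrt{\frac{q_1}{q_2}}.
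\end{equation}
After any history, a suitable pair of data vectors therefore makes the norm of the one-step transition matrix in \eqn{eq:err} as large as desired.

Build the data from consecutive blocks of length four. The $k$th block consists of $e_1$, $e_2$ and a pair that makes this norm exceed $k$, which rules out uniform stability. If $\phi(t)=0$ for $t<4$ and the blocks start at $t=4$, PE holds with $s=4$ and $\gamma=1$. If instead, for any given $s$, the $k$th block is preceded by $s+k$ zero vectors, PE fails for every window length. In both cases $\phi(t)=0$ and $R(t)=aI$ for $t<s$, so \eqn{eq:SL} holds.
\end{pf}

\section{Conclusion}
\label{sec:conclusion}
This paper derived the stability theorem of Shin and Lee from the recursion $z(t)=F(t)z(t-1)$ for $z(t)=R(t)\tilde{\theta}(t)$ and the closed form of the information matrix. For constant parameters, noise-free outputs and bounded data, the error is uniformly stable, and under PE it is uniformly exponentially stable with the rate in \eqn{eq:rho}. No tuning condition on $\delta$ is required. The argument relies on the symmetry of the forgetting matrix, and no claim is made for directional forgetting, where that matrix is generally not symmetric.

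\end{document}
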